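\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{The Price of Channel-Blindness in Lossy Joint Source-Channel Coding over Stationary, Gaussian and Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel-blind family of joint source-channel codes is second-order universal over a class of channels if, on each of them, it transmits as many source symbols in $n$ channel uses as the best matched code, up to $o(\sqrt n)$. Mahmood, Viswanathan and Du introduced this notion and constructed randomized universal families for two classes. For a known memoryless source satisfying their regularity conditions, we give necessary and sufficient conditions for universality in three settings.

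The first two are arbitrary classes of stationary discrete memoryless channels (DMCs) drawn from a compact set of regular channels, and arbitrary classes of nonstationary Gaussian channels whose noise variances and water-filling powers are bounded away from zero and infinity. Here the optimal inputs of channels of nearly equal capacity must be approximable by $o(\sqrt n)$ alternatives. Over all regular DMCs with $q$ inputs and a fixed alphabet of at least $q$ outputs, the penalty at error levels below one half has exact order $n^{(q-1)/(q+1)}$. A universal family thus exists for binary inputs and for no larger input alphabet.

The third setting is an arbitrary class of nonstationary group-symmetric DMCs with linearly growing capacity and total dispersion. Here the posterior of the input must be learnable from the output alone, up to a list of size $e^{o(\sqrt n)}$. If, in addition, the transition probabilities are bounded away from zero and the metric entropy is sublinear, we find the minimax penalty to within $o(\sqrt n)$. In all three settings, deterministic universal families exist whenever randomized ones do.
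\end{abstract}

\section{Introduction}

In a modular network, the party that encodes a source usually does not see the channel over which it will be sent \cite{tung}. This is an obstacle for joint source-channel coding (JSCC), because the finite-blocklength gain of JSCC over separate coding \cite{wik,kv13} is established for codes designed with knowledge of the channel. One would like to know how much of that knowledge is needed.

Mahmood, Viswanathan and Du \cite{mvd} gave this question a precise form. They consider a family containing one code for each channel blocklength $n$ and source blocklength $k$. No code may depend on the true channel, so the only adaptation is the choice of $k$. The family is \emph{second-order universal} if the largest $k$ that it supports is within $o(\sqrt n)$ of the matched optimum, for every channel in the class and every excess-distortion probability. They proved that such families exist for nonstationary block erasure channels and for stationary Gaussian channels. Their stated wider aim is to understand when a JSCC design can be separated from channel knowledge. They also leave open whether common randomness can be removed.

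We answer both questions for arbitrary classes within three channel models. The answers involve one limit on the encoder and one on the decoder.

The encoder needs a nearly optimal input distribution, and it may seem that the channels of the class must therefore share one. This is false. A change of $o(\sqrt n)$ in $k$ costs nothing at second order, so the choice of $k$ can select among $o(\sqrt n)$ input distributions. We prove that no code can do better than this (Theorem \ref{thm:E}). One deterministic family is then universal over all binary-input DMCs of positive dispersion with a given output alphabet, whereas no family is universal over the ternary DMCs (Theorem \ref{thm:order}). Likewise, a periodic Gaussian noise variance in a suitable range may have two unknown values, but not three (Corollary \ref{cor:gauss}).

The decoder needs the posterior of the channel input. For nonstationary symmetric channels, where the input distribution is not in question, we prove that universality is equivalent to the ability to learn this posterior from the output alone, up to a list of size $e^{o(\sqrt n)}$ (Theorem \ref{thm:D}). Unrestricted variation in time is therefore free only for erasure-like sets of symmetric channels (Corollary \ref{cor:erasure}). A binary symmetric channel (BSC) whose crossover probability may move by $i^{-\tau}$ at time $i$, within a compact subinterval of $(0,1/2)$, admits a universal family exactly when $\tau>3/4$ (Corollary \ref{cor:bsc}). For uniformly positive symmetric classes of sublinear metric entropy, we also find what blindness costs when it is not free (Theorem \ref{thm:exact}).

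\subsection{Related Work and Contributions}

The dispersion of matched JSCC is due to Wang, Ingber and Kochman \cite{wik} and to Kostina and Verd\'u \cite{kv13}. The closest work to ours is \cite{mvd}. Its two universality theorems are existence results, with an $O(\log n)$ penalty, and its converses bound only the matched optimum. The later paper \cite{mahmood} finds the third-order term for a Gaussian source over block erasure channels. Our converses use the blindness of the code and hold for all randomized codes.

Universal decoding has been studied mainly through error exponents, with the input distribution fixed in advance \cite{ck,csiszar80,fl}. Hayashi \cite{hayashi19} treats second-order rates for parametric families of stationary channels. Polyanskiy \cite{compound} finds the dispersion of compound DMCs, where the benchmark is the worst channel instead of each channel. Shulman and Feder \cite{sf} study the loss from using a single input distribution on all channels. Selecting an input from a quantized set is the principle of limited feedback \cite{love}. Here the operating point itself is the feedback, and we determine what it can convey.

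Theorem \ref{thm:exact} is a counterpart, for source-channel codes at a fixed error probability, of the redundancy-capacity theorem of universal compression \cite{dl} and of its strong version \cite{mf}. The relation between redundancy and metric entropy is classical \cite{ho,yb}. For additive noise, our symmetric-channel results amount to transferring that theory to the noise sequence. For other symmetric channels the output is informative about the channel, and the relevant redundancy is a conditional one.

We use several known techniques. Mixtures of output distributions in a converse go back to \cite{hayashi09}. The volume argument in Theorem \ref{thm:order} is in the style of Rissanen \cite{rissanen}. Our deterministic codes rely on the doubly exponential concentration familiar from arbitrarily varying channels \cite{cn}. The proof of Theorem \ref{thm:exact} uses Schwartz's argument for posterior consistency \cite{schwartz}.

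One case is not settled. For finite-alphabet classes that are both nonstationary and asymmetric, we prove only that the encoder condition is necessary.

Section \ref{sec:prelim} defines the problem and gives the basic code. Section \ref{sec:enc} treats the encoder condition and Section \ref{sec:dec} the decoder condition. Section \ref{sec:concl} lists open problems. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation, Source Assumptions and Basic Definitions}

Logarithms are natural, $\Phi$ is the standard normal CDF, and $\|\cdot\|$ is the Euclidean norm. Unless the context is a single channel use, $x$ and $y$ denote blocks of length $n$. Unnamed constants may depend on the source, on the channel model, on the regularity constant $\kappa$ defined below and on a compact range for $\epsilon$. They do not depend on $n$ or on the code.

The source is i.i.d.\ with known law $P_S$, and $\mathrm d_k$ is the average of a per-letter distortion $\mathrm d$. We fix a level $d$ and make the assumptions of \cite{mvd,kv12}:
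\begin{itemize}
\item $d_{\min}<d<d_{\max}$, so that the rate-distortion function $R=R_d(P_S)$ lies in $(0,\infty)$;
\item the optimal test channel is unique, with output law $P_Z^*$;
\item $\E[\min_{z\in F}\mathrm d(S,z)]<\infty$ for some finite set $F$;
\item $\E[\mathrm d(S,Z)^9]<\infty$ under $P_S\times P_Z^*$.
\end{itemize}
Let $J_k$ be the sum of the $\mathrm d$-tilted informations of $S_1,\dots,S_k$. Its terms are i.i.d.\ with mean $R$, variance $V_d\ge0$ and finite third moment \cite{kv13}. We need two further facts from \cite{kv12}. For every reproduction $z^k$,
\begin{equation}\label{S1}
\E\big[e^{J_k}\one\{\mathrm d_k(S^k,z^k)\le d\}\big]\le1 .
\end{equation}
Moreover, if $\rho(s^k)$ is the $(P_Z^*)^{\otimes k}$-probability of the distortion ball around $s^k$, then \cite[Lemma 2]{kv12} gives
\begin{equation}\label{S2}
\PP\big[-\log\rho(S^k)>J_k+c\log k\big]=O(k^{-1/2}).
\end{equation}

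An $(n,k)$ code maps $S^k$ to a channel input of length $n$, and maps the channel output to a reproduction. It may use common randomness that is independent of the source and the channel. We write $\theta=(W_1,\dots,W_n)$ for a memoryless $n$-block channel, $W_\theta$ for its law, and $P_e(\theta)$ for the probability that the distortion of the code exceeds $d$ on $\theta$.

A \emph{class} $\mathscr C$ is a set of infinite channel sequences $\mathbf P$, and $\theta_n(\mathbf P)$ is the prefix of length $n$. A \emph{channel-blind family} $\cU=\{U_{n,k}\}$ contains one $(n,k)$ code for each pair $(n,k)$. It may depend on the class, but not on the true channel or on $\epsilon$. Let $k_\cU(\epsilon|\theta)$ be the largest $k$ for which $U_{n,k}$ has $P_e(\theta)\le\epsilon$, or zero if there is none. Let $k^*(\epsilon|\theta)$ be the largest $k$ for which some code has this property. The \emph{penalty} is
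\[
\Delta_\cU(\epsilon|\theta)=k^*(\epsilon|\theta)-k_\cU(\epsilon|\theta).
\]

\begin{definition}[\cite{mvd}]
A channel-blind family $\cU$ is second-order universal over $\mathscr C$ if $\Delta_\cU(\epsilon|\theta_n(\mathbf P))=o(\sqrt n)$ for every $\mathbf P\in\mathscr C$ and every $\epsilon\in(0,1)$.
\end{definition}

\subsection{Channel Models}

\textbf{Model F (finite alphabets).} A DMC is \emph{regular} if its rows are linearly independent, it has a capacity-achieving input $P_W$ of full support, and its dispersion is positive. The input $P_W$ is then unique. Fix a compact set of regular DMCs from $\cX$ to $\cY$, and let each $W_i$ belong to it. The \emph{input profile} of $\theta$ is the vector $p_\theta=(P_{W_1},\dots,P_{W_n})$.

\textbf{Model G (Gaussian).} Here $W_i$ adds Gaussian noise of variance $N_i\in[N_-,N_+]\subset(0,\infty)$, and inputs must satisfy $\|x\|^2\le n\alpha$. The input profile is the water-filling power allocation
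\[
p_\theta=(\nu-N_1,\dots,\nu-N_n),\qquad \nu=\alpha+\frac1n\sum_iN_i .
\]
We require its entries to be at least a fixed $p_->0$. Such a constant exists, for example, whenever $N_+-N_-<\alpha$.

\textbf{Model S (symmetric).} The input alphabet $\cX$ is a finite abelian group acting on a finite set $\cY$, and $W_i(x\cdot z|x)=W_i(z|0)$ for all letters $x,z$. No compactness or positivity is assumed. The uniform input is optimal. The model includes block erasure channels, additive-noise channels and all binary-input symmetric DMCs.

In each model, $Q_\theta$ denotes the optimal output law. It is $\mathcal N(0,\nu I)$ in Model G and the product of the capacity-achieving outputs otherwise. Put
\[
\imath_\theta(x;y)=\log\frac{W_\theta(y|x)}{Q_\theta(y)} .
\]
Let $C_\theta$ and $V_\theta$ be the sums of the per-letter capacities and dispersions, evaluated in Model G at the powers $p_\theta$. Define
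\[
\sigma_\theta^2=V_\theta+\frac{V_dC_\theta}{R},\qquad
k^\circ(\epsilon|\theta)=\frac{C_\theta+\sigma_\theta\Phi^{-1}(\epsilon)}{R}.
\]
We call $\theta$ \emph{$\kappa$-regular} if $C_\theta\ge\kappa n$ and $\sigma_\theta^2\ge\kappa n$. In Models F and G this holds for all $\theta$ with a fixed $\kappa>0$. A sequence \emph{belongs to a model} if, for some $\kappa>0$, all its sufficiently long prefixes are $\kappa$-regular channels of the model. For block erasure channels this is the growth condition imposed in \cite{mvd}.

\subsection{A Deterministic Code and the Matched Benchmark}

All our achievability results use the following code. Its guarantee holds for all channels simultaneously.

\begin{proposition}\label{prop:code}
Let $n$ be large and $\sqrt n\le k\le n^{3/2}$. Fix a law $\mu$ on the admissible inputs, a measurable score $m(x,y)\ge0$ and a number $\gamma\ge0$. There is a deterministic $(n,k)$ code such that
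\begin{equation}\label{eq:code}
P_e(\theta)\le\PP\big[\log m(X,Y)<J_k+\gamma+c\log n\big]
+\PP\Big[\log\frac{\mu W_\theta(Y)}{\bar Q(Y)}>\gamma\Big]+O(k^{-1/2}+n^{-1/2})
\end{equation}
for every $\theta$ in the model and every output law $\bar Q$ that satisfies $\int m(x,y)\bar Q(dy)\le1$ for all $x$. Here $(X,Y)\sim\mu\times W_\theta$ is independent of $J_k$. On finite alphabets, the same code satisfies \eqref{eq:code} for all memoryless $\theta$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:code}.

We also need the matched normal approximation \cite{wik,kv13,mvd} for nonstationary channels. A crude remainder is enough.

\begin{proposition}\label{prop:bench}
In each model, $k^*(\epsilon|\theta)=k^\circ(\epsilon|\theta)+O(n^{3/10})$, uniformly over $\kappa$-regular $\theta$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:conv}.

\section{Results for an Unknown Optimal Input}\label{sec:enc}

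\subsection{The Channels That One Code Can Serve}

Fix $[\epsilon_0,\epsilon_1]\subset(0,1/2)$. We say that an $(n,k)$ code \emph{serves $\theta$ within $r$} if, for some $\epsilon\in[\epsilon_0,\epsilon_1]$,
\[
P_e(\theta)\le\epsilon\quad\text{and}\quad k\ge k^\circ(\epsilon|\theta)-r .
\]

\begin{proposition}\label{prop:two}
In Model F or G there is a constant $L$ with the following property. If $n$ is large, $r\ge n^{3/10}$, and a possibly randomized code serves both $\theta$ and $\theta'$ within $r$, then $\|p_\theta-p_{\theta'}\|^2\le Lr$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:conv}.

\begin{proposition}\label{prop:ball}
Let $n^{3/10}\le r=o(n)$. In Model F, let $p'=(P',\dots,P')$ for an input distribution $P'$, and consider only stationary $\theta$. In Model G, let $p'$ be the input profile of a channel of the model. There are deterministic $(n,k)$ codes with the following property. For every $\epsilon\in(0,1)$ there is a constant $L$ such that, for large $n$,
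\[
\|p_\theta-p'\|^2\le r\quad\text{and}\quad \tfrac12k^\circ(\epsilon|\theta)\le k\le k^\circ(\epsilon|\theta)-Lr
\quad\Longrightarrow\quad P_e(\theta)\le\epsilon .
\]
In Model F, the codes depend neither on $r$ nor on the compact set of channels.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:ball}.

\subsection{A Necessary and Sufficient Condition}

The \emph{level} of an $n$-block channel $\theta$ is $\lfloor C_\theta/\sqrt n\rfloor$.

\begin{definition}
A class $\mathscr C$ satisfies \emph{Condition E} if, for every $\delta>0$, there are sets $\mathcal A_{n,\ell}$ of at most $\delta\sqrt n$ vectors with the following property. For every $\mathbf P\in\mathscr C$ and all sufficiently large $n$, depending on $\mathbf P$, the prefix $\theta=\theta_n(\mathbf P)$ and its level $\ell$ satisfy
\[
\min_{p'\in\mathcal A_{n,\ell}}\|p_\theta-p'\|^2\le\delta\sqrt n .
\]
\end{definition}

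\begin{theorem}\label{thm:E}
Let $\mathscr C$ be any class of stationary sequences in Model F, or any class of sequences in Model G. The following are equivalent:
\begin{enumerate}
\item a possibly randomized second-order universal family over $\mathscr C$ exists;
\item a deterministic one exists;
\item $\mathscr C$ satisfies Condition E.
\end{enumerate}
For nonstationary classes in Model F, statement 1 still implies statement 3.
\end{theorem}

\begin{corollary}\label{cor:gauss}
Let $0<N_-<N_+<N_-+\alpha$. Consider all Gaussian channel sequences whose noise variance has period $B$ and takes values in $[N_-,N_+]$. This class admits a second-order universal family if and only if $B\le2$.
\end{corollary}
\textit{Proof:} Theorem \ref{thm:E} and Corollary \ref{cor:gauss} are proved in Appendix \ref{app:E}.

For the class of all regular DMCs we can also identify the order of the penalty.

\begin{theorem}\label{thm:order}
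Fix finite alphabets with $|\cY|\ge|\cX|=q\ge2$, and put $r_n=n^{(q-1)/(q+1)}$.
\begin{enumerate}
\item One deterministic channel-blind family has $\Delta_\cU(\epsilon|W^{\otimes n})=O(r_n)$ for every regular DMC $W$ and every $\epsilon\in(0,1)$. The constant depends on $W$ and $\epsilon$.
\item For every channel-blind family and every $\epsilon\in(0,1/2)$, some regular DMC $W$ has
\[
\limsup_{n\to\infty}\Delta_\cU(\epsilon|W^{\otimes n})/r_n>0 .
\]
\end{enumerate}
Hence the regular DMCs admit a second-order universal family if and only if $q=2$.
\end{theorem}
\textit{Proof:} See Appendix \ref{app:order}.

\subsection{Discussion of Theorems \ref{thm:E} and \ref{thm:order}}

Condition E does not involve the source. For stationary channels, it asks that the optimal inputs at a given capacity be covered by $o(\sqrt n)$ balls of radius $o(n^{-1/4})$. A segment can be covered in this way, but a planar region cannot. This explains the thresholds in Corollary \ref{cor:gauss} and Theorem \ref{thm:order}.

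Every binary-input DMC of positive dispersion is regular. For these channels the universal family is simple. It lists about $n^{1/3}$ equally spaced input biases, and the code for source length $k$ uses the bias whose index is $k$ modulo the length of the list.

The positive results depend on the fact that $k$ is chosen with knowledge of the channel, as it is in \cite{mvd}. Proposition \ref{prop:two} describes what remains without that freedom. At error levels below one half, an individual code can be second-order optimal only for channels whose input profiles are within squared distance $o(\sqrt n)$ of each other.

\section{Results for Nonstationary Symmetric Channels}\label{sec:dec}

In this section $\theta$ belongs to Model S. The input $X$ is uniform on $\cX^n$ and independent of the source, and $Y$ is the corresponding output. The posterior $\phi_\theta(\cdot|y)$ of $X$ is a product distribution. For a kernel $K$ from $\cY^n$ to $\cX^n$, define the loss
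\[
\Lambda_K=\log\frac{\phi_\theta(X|Y)}{K(X|Y)} .
\]
We first show that every family of codes is equivalent to one kernel, up to logarithmic terms.

\begin{proposition}\label{prop:kernel}
Let $n$ be large.
\begin{enumerate}
\item For every channel-blind family there is a kernel $K$ such that, for all $\theta$ and all $k\le n^{3/2}$, the code $U_{n,k}$ satisfies
\[
1-P_e(\theta)\le\PP[\imath_\theta(X;Y)-\Lambda_K\ge J_k-3\log n]+1/n .
\]
\item For every kernel $K$ and every $k\in[\sqrt n,n^{3/2}]$ there is a deterministic code such that, for all $\theta$,
\[
P_e(\theta)\le\PP[\imath_\theta(X;Y)-\Lambda_K<J_k+c\log n]+O(k^{-1/2}+n^{-1/2}).
\]
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:D}.

\subsection{A Necessary and Sufficient Condition}

\begin{definition}
A class $\mathscr C$ satisfies \emph{Condition D} if, for every $\delta>0$, one can assign to each $y\in\cY^n$ a list $\mathcal L_n(y)$ of at most $e^{\delta\sqrt n}$ product distributions on $\cX^n$ with the following property. For every $\mathbf P\in\mathscr C$, with $\theta=\theta_n(\mathbf P)$,
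\[
\PP\Big[\min_{\psi\in\mathcal L_n(Y)}D\big(\phi_\theta(\cdot|Y)\,\|\,\psi\big)>\delta\sqrt n\Big]\longrightarrow0 .
\]
\end{definition}

This condition concerns estimation alone and makes no reference to a codebook.

\begin{theorem}\label{thm:D}
Let $\mathscr C$ be any class of sequences in Model S. The following are equivalent:
\begin{enumerate}
\item a possibly randomized second-order universal family over $\mathscr C$ exists;
\item a deterministic one exists;
\item $\mathscr C$ satisfies Condition D.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix \ref{app:D}.

Call a set $\mathcal W$ of symmetric channels \emph{erasure-like} if any two of its members have the same posterior at every output letter that both can produce.

\begin{corollary}\label{cor:erasure}
Let $\mathscr C$ consist of all sequences over $\mathcal W$ that belong to Model S, and assume that $\mathscr C$ is nonempty. Then $\mathscr C$ admits a second-order universal family if and only if $\mathcal W$ is erasure-like.
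\end{corollary}

In particular, the block erasure class of \cite{mvd} admits a deterministic universal family.

\begin{corollary}\label{cor:bsc}
Fix $0<\beta_-<\beta_+<1/2$, and consider BSC sequences with crossover probabilities $\beta_i\in[\beta_-,\beta_+]$.
\begin{enumerate}
\item A class of such sequences admits a second-order universal family if and only if the following holds for every $\delta>0$. There are sets $\mathcal N_n\subset\mathbb R^n$ of size at most $e^{\delta\sqrt n}$ such that, for each sequence in the class, $(\beta_1,\dots,\beta_n)$ is eventually within squared distance $\delta\sqrt n$ of $\mathcal N_n$.
\item The class defined by $|\beta_{i+1}-\beta_i|\le i^{-\tau}$ admits such a family if and only if $\tau>3/4$.
\end{enumerate}
\end{corollary}
\textit{Proof:} Corollaries \ref{cor:erasure} and \ref{cor:bsc} are proved in Appendix \ref{app:cors}.

\subsection{The Minimax Penalty}

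For a compact set $\Theta_n$ of $n$-block channels, define
\[
\Gamma_n=\max_\pi I(\theta;X|Y),
\]
where $\theta$ has law $\pi$ on $\Theta_n$ and is independent of $X$. We measure the distance between two block channels by the Euclidean distance between their lists of transition probabilities.

\begin{theorem}\label{thm:exact}
Fix $\kappa,w_0>0$. Let $\Theta_n$ be nonempty compact sets of $\kappa$-regular channels of Model S whose per-letter transition probabilities are at least $w_0$. Assume that, for every $\eta>0$, the set $\Theta_n$ can be covered by $e^{o(n)}$ balls of squared radius $\eta n$. Then, for every $\epsilon\in(0,1)$,
\[
\inf_\cU\ \sup_{\theta\in\Theta_n}\Delta_\cU(\epsilon|\theta)=\frac{\Gamma_n}{R}+o(\sqrt n).
\]
The infimum is over randomized channel-blind families. One deterministic family attains the right side for all $\epsilon$.
\end{theorem}
\textit{Proof:} See Appendix \ref{app:exact}.

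Under these assumptions, blindness subtracts $\Gamma_n$ nats from the capacity term in the worst case and leaves the dispersion term unchanged. Since $I(\theta;X|Y)=I(\theta;X,Y)-I(\theta;Y)$, the decoder does not pay for what the output alone reveals about the channel.

For example, take a BSC whose crossover probability is an arbitrary constant in $[\beta_-,\beta_+]$ on each of $M$ equal blocks, with $n/M\to\infty$. The output is independent of $\theta$, so $\Gamma_n$ is $M$ times the minimax redundancy of the noise in one block. By \cite{cb},
\[
\Gamma_n=\frac M2\log\frac nM+O(M).
\]
The penalty is comparable to the dispersion term when $M$ has order $\sqrt n/\log n$.

\section{Conclusion and Future Directions}\label{sec:concl}

In the three settings studied here, a blind encoder can be directed to one of $o(\sqrt n)$ inputs, and a blind decoder can search through $e^{o(\sqrt n)}$ posteriors. Second-order universality holds exactly when these allowances suffice, and common randomness does not help.

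The main open case is that of nonstationary asymmetric DMCs. There the input law can affect how much the output reveals about the channel, so the two conditions may interact. It would also be useful to find the constant in Theorem \ref{thm:order}, especially for $q=3$, where the penalty is a second-order term. Optimal inputs that are nonunique or lack full support are not covered by Model F.

\appendices

\section{Proof of Proposition \ref{prop:code}}\label{app:code}

Draw reproductions $z_1,z_2,\dots$ independently from $(P_Z^*)^{\otimes k}$. Let $I$ be the first index whose reproduction is within distortion $d$ of $S^k$. Given the source, $I$ has mean $1/\rho(S^k)$. By \eqref{S2} and the Markov and Chebyshev inequalities, we can fix the reproductions so that the event
\[
G=\{\log I\le J_k+c_1\log n,\ \ kR/2\le J_k\le2kR\}
\]
has probability $1-O(k^{-1/2}+n^{-1/2})$. Put $w_j=\PP[G,\,I=j]$. Then $w_j\le e^{-kR/2}$ by \eqref{S1}, and $w_j=0$ for $j>M:=\lfloor n^{c_1}e^{2kR}\rfloor$.

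Draw codewords $x_1,\dots,x_M$ independently from $\mu$, and put
\[
D_j=\{y:m(x_j,y)\ge jn^2e^\gamma\},\qquad F_j=\bigcup_{l<j}D_l .
\]
The encoder sends $x_I$, or $x_1$ if $I>M$. The decoder outputs $z_j$ for the smallest $j$ with $y\in D_j$, or $z_1$ if there is none. Thus
\[
P_e(\theta)\le\PP[G^c]+\sum_jw_je_j,\qquad e_j=W_\theta(D_j^c\cup F_j|x_j).
\]
For every codebook and every $\bar Q$ as in the statement, Markov's inequality gives
\[
e^\gamma\bar Q(F_j)\le n^{-2}(1+\log M)=O(n^{-1/2}).
\]
The set $F_j$ does not depend on $x_j$. Therefore $\bar e_j=\E[e_j|x_1,\dots,x_{j-1}]$ satisfies
\begin{align*}
\bar e_j&\le\PP[m(X,Y)<jn^2e^\gamma]+\mu W_\theta(F_j)\\
&\le\PP[m(X,Y)<jn^2e^\gamma]+\PP\big[\mu W_\theta(Y)>e^\gamma\bar Q(Y)\big]+O(n^{-1/2}).
\end{align*}
By the definition of $G$, the sum $\sum_jw_j\bar e_j$ is at most the right side of \eqref{eq:code}.

It remains to control $H_\theta=\sum_jw_j(e_j-\bar e_j)$. Since $\sum_jw_j^2\le e^{-kR/2}$, Azuma's inequality gives
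\[
\PP[H_\theta>1/n]\le\exp\big(-e^{kR/2}/(2n^2)\big).
\]
Quantize the transition probabilities, or the noise variances, with a step of order $n^{-2}$. This gives $e^{O(n\log n)}$ block channels such that each $\theta$ is within total variation distance $1/n$ of one of them, uniformly in the input. Replacing $\theta$ by that channel changes $H_\theta$ by at most $2/n$. As $k\ge\sqrt n$, the union bound yields one codebook with $H_\theta\le3/n$ for all $\theta$. \hfill$\blacksquare$

\section{Proofs of Propositions \ref{prop:bench} and \ref{prop:two}}\label{app:conv}

\subsection{Preliminary Estimates}

Put $u_\theta(k)=(C_\theta-kR)/\sqrt{V_\theta+kV_d}$. For $\kappa$-regular $\theta$, differentiation shows that $u_\theta$ is decreasing, with slope of exact order $n^{-1/2}$ when $k$ has order $n$. Also
\begin{equation}\label{eq:u}
u_\theta(k^\circ(\epsilon|\theta))=-\Phi^{-1}(\epsilon)+O(n^{-1/2}).
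\end{equation}

For any code with channel input $X$, and any output law $\bar Q$,
\begin{equation}\label{eq:meta}
1-P_e(\theta)\le\PP\Big[J_k\le\log\frac{W_\theta(Y|X)}{\bar Q(Y)}+\log n\Big]+\frac1n .
\end{equation}
Indeed, outside the event on the right we have $W_\theta(Y|X)\le e^{J_k}\bar Q(Y)/n$. By \eqref{S1}, success outside that event has probability at most $1/n$. This is a converse of the type given in \cite{kv13}.

In Models F and G, write $T(x)=(T(x_i))_{i\le n}$. Here $T(x_i)$ is the indicator vector of $x_i$ in Model F, and $T(x_i)=x_i^2$ in Model G. Given an admissible input $x$, the mean of $\imath_\theta(x;Y)$ is $C_\theta$ in Model F, because the optimal inputs have full support. In Model G it is $C_\theta+(\|x\|^2-n\alpha)/(2\nu)$. In both models the variance is
\begin{equation}\label{eq:var}
V_\theta+\langle v,T(x)-p_\theta\rangle=O(n),
\end{equation}
where $v$ has bounded entries. In Model F, $v_i$ lists the conditional variances of the $i$th information density. In Model G, $v_i=N_i/\nu^2$. In both, $V_\theta$ has exact order $n$.

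Given $x$, the variable $\imath_\theta(x;Y)$ is distributed as a sum of independent terms whose third absolute central moments total $O(n)$. On finite alphabets, including Model S, each term is bounded above and has an exponential lower tail. In Model G, the $i$th term is a constant plus a bounded multiple of a noncentral chi-square variable with one degree of freedom and noncentrality $O(x_i^2)$. By infinite divisibility, it splits into $O(1+x_i^2)$ independent pieces with bounded third moments. The Berry--Esseen theorem therefore applies with error $O(n^{-1/2})$ whenever the variance has order $n$.

\subsection{A Converse That Penalizes Atypical Codewords}

In Models F and G, define the random variable
\[
\Psi_\theta(a)=\Phi\big((C_\theta-J_k-a)/\sqrt{V_\theta}\big).
\]

\begin{lemma}\label{lem:pen}
Let $h=p_{\theta'}-p_\theta$, and suppose that $s=\|h\|^2\ge n^{1/5}$. For a code with input $X$, let $A$ be the event $\langle h,T(X)-p_\theta\rangle\ge s/2$. For some constant $c>0$,
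\begin{equation}\label{eq:pen}
1-P_e(\theta)\le\E\,\Psi_\theta(cs\one_A)+O(n^{-1/5}).
\end{equation}
The same bound with $\E\Psi_\theta(0)$ holds without reference to $\theta'$.
\end{lemma}

\begin{IEEEproof}
For each vector $b$ with sufficiently small entries, we construct a product law $Q^b$ such that $G_b=\log(Q^b(Y)/Q_\theta(Y))$ satisfies
\begin{equation}\label{eq:tilt}
\E[G_b|x]\ge\langle b,T(x)-p_\theta\rangle-C\|b\|^2,\qquad
\operatorname{Var}(G_b|x)\le C\sum_i\|b_i\|^2\big(1+\|T(x_i)\|\big).
\end{equation}
In Model G, take the $i$th marginal of $Q^b$ proportional to $e^{b_iy_i^2}$ times that of $Q_\theta$. Then $G_b=\sum_i[b_iY_i^2+\frac12\log(1-2\nu b_i)]$, which gives \eqref{eq:tilt}.

In Model F, linear independence and compactness give functions $g_i$ with $\|g_i\|\le C\|b_i\|$ and
\[
\sum_{y_i}W_i(y_i|x_i)g_i(y_i)=b_i(x_i)-\langle b_i,P_{W_i}\rangle .
\]
The function $g_i$ has mean zero under the $i$th marginal of $Q_\theta$. Multiply that marginal by $1+g_i$. Then \eqref{eq:tilt} follows from $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$.

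Fix a small constant $\lambda>0$. In \eqref{eq:meta}, let $\bar Q$ be the average of $Q^b$ over the vectors $0$, $\pm\lambda n^{-1/5}v$, $\lambda h$ and, in Model G, $\lambda(h_i^2)_i$. With $G$ the maximum of the corresponding $G_b$,
\[
\log\frac{W_\theta(Y|X)}{\bar Q(Y)}\le\imath_\theta(X;Y)-G+\log5,\qquad G\ge0 .
\]
Condition on the source and on $X=x$. We claim that, for a small constant $c$ and $a=cs\one_A$, we have $G\ge2a$ with probability $1-O(1/s)$.

On $A$, the mean of $G_{\lambda h}$ is at least $\lambda s/4$. Its variance is $O(s)$ in Model F, and also in Model G if $H=\sum_ih_i^2x_i^2\le L_0s$, where $L_0$ is a large constant. If $H>L_0s$, the last of the five vectors gives mean at least $\lambda H/2$ and variance $O(H)$. Chebyshev's inequality proves the claim in each case.

Suppose first that $|\langle v,T(x)-p_\theta\rangle|\le n^{4/5}$. The variance \eqref{eq:var} is then $V_\theta(1+O(n^{-1/5}))$. By the Berry--Esseen theorem, the conditional probability of the event in \eqref{eq:meta} is at most $\Psi_\theta(a)+O(n^{-1/5})$.

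Otherwise, one of the vectors $\pm\lambda n^{-1/5}v$ gives mean at least $\lambda n^{3/5}/2$ and variance $O(n^{3/5})$. For some $c'>0$, with probability $1-O(n^{-1/5})$ we then have
\[
G\ge a+2c'n^{3/5}\quad\text{and}\quad\imath_\theta(x;Y)\le C_\theta+c'n^{3/5}.
\]
The event in \eqref{eq:meta} then forces $C_\theta-J_k-a\ge c'n^{3/5}-\log(5n)$, in which case $\Psi_\theta(a)=1-O(n^{-1/5})$. So the same conditional bound holds. Averaging proves \eqref{eq:pen}. Omitting the vectors built from $h$ proves the last assertion.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:bench}}

The Berry--Esseen theorem for $J_k$ gives $\E\Psi_\theta(0)=\Phi(u_\theta(k))+O(k^{-1/2})$. Lemma \ref{lem:pen} and \eqref{eq:u} now give the upper bound in Models F and G. In Model S, the law of $\imath_\theta(x;Y)$ does not depend on $x$. The upper bound then follows from \eqref{eq:meta} with $\bar Q=Q_\theta$ and the Berry--Esseen theorem for $\imath_\theta-J_k$.

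For the lower bound in Models F and S, apply Proposition \ref{prop:code} with the optimal product input, $m=e^{\imath_\theta}$, $\gamma=0$ and $\bar Q=Q_\theta$. For $k$ of order $n$ this gives $P_e(\theta)\le1-\Phi(u_\theta(k))+O(n^{-1/2}\log n)$. In Model G, use Proposition \ref{prop:ball} with $p'=p_\theta$ and $r=n^{3/10}$. Its proof does not rely on the present proposition. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:two}}

We may assume that $s=\|p_\theta-p_{\theta'}\|^2\ge n^{1/5}$. Proposition \ref{prop:bench} gives $k=O(n)$. On $A^c$ we have $\langle-h,T(X)-p_{\theta'}\rangle\ge s/2$. Hence \eqref{eq:pen} holds for $\theta$ with $A$, and for $\theta'$ with $A^c$.

\emph{Case 1: $r\ge\sqrt n$.} By symmetry, assume that $\PP[A]\ge1/2$. Then
\[
1-\epsilon_1\le\tfrac12+\E\Psi_\theta(cs)+o(1).
\]
Also $C_\theta-kR\le Cr$. If $cs>Cr$, Chebyshev's inequality gives $\E\Psi_\theta(cs)=O(n/(cs-Cr)^2)$. Since $\epsilon_1<1/2$, it follows that $s=O(r)$.

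\emph{Case 2: $r<\sqrt n$.} Now $|C_\theta-kR|=O(\sqrt n)$, and likewise for $\theta'$. The event $B=\{|J_k-kR|\le2\sqrt{kV_d}\}$ has probability at least $3/4$. By symmetry, assume that $\PP[A\cap B]\ge3/8$. On $B$, the argument of $\Phi$ in $\Psi_\theta(0)$ is bounded. Thus \eqref{eq:pen} gives
\[
1-P_e(\theta)\le\Phi(u_\theta(k))-c''\min\{s/\sqrt n,1\}+O(n^{-1/5}).
\]
As the code serves $\theta$ within $r$, \eqref{eq:u} gives $1-P_e(\theta)\ge\Phi(u_\theta(k))-O(r/\sqrt n)$. Therefore $\min\{s,\sqrt n\}\le C_1r$. If $C_1r<\sqrt n$, we are done. Otherwise, Case 1 applied with $\sqrt n$ in place of $r$ gives $s=O(\sqrt n)=O(r)$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:ball}}\label{app:ball}

Throughout, $\theta$ satisfies $\|p_\theta-p'\|^2\le r$.

\emph{The input law.} In Model F, take $\mu=\mu_0=(P')^{\otimes n}$ and $p''=p'$.

In Model G, start from independent centered Gaussians with variances $p'_i$. By Chebyshev's inequality and the pigeonhole principle, their sum of squares lies in some interval $[t-1,t]$, with $t=n\alpha+O(\sqrt n)$, with probability at least $c/\sqrt n$. Put $p''=(n\alpha/t)p'$, so that $\|p''-p'\|=O(1)$. Let $\mu_0$ be the product Gaussian law with variances $p''_i$, and let $\mu$ be $\mu_0$ conditioned on $n\alpha-2\le\|x\|^2\le n\alpha$. Then $\mu\le C\sqrt n\,\mu_0$.

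In both models, Bernstein's inequality gives $|\langle v,T(X)-p''\rangle|\le n^{4/5}$ with $\mu$-probability $1-O(1/n)$. Also $|\langle v,p''-p_\theta\rangle|=O(\sqrt{nr})$. By \eqref{eq:var} and the Berry--Esseen theorem,
\begin{equation}\label{eq:kolm}
\sup_t\Big|\PP[\imath_\theta(X;Y)\le t]-\Phi\Big(\frac{t-C_\theta}{\sqrt{V_\theta}}\Big)\Big|=O\big(\sqrt{r/n}+n^{-1/5}\big).
\end{equation}

Let $P_0=\mu_0W_\theta$. For a small fixed $\lambda>0$ we have $\E_{P_0}[(P_0/Q_\theta)^\lambda]\le e^{Cr}$. In Model F, this holds because the per-letter likelihood ratio is $1+O(\|P'-P_W\|)$ and has mean one under $Q_\theta$. In Model G, it holds because the variances under $P_0$ and $Q_\theta$ lie in a fixed compact range and differ by the vector $p''-p_\theta$. Since $\mu W_\theta\le C\sqrt nP_0$, Markov's inequality gives
\begin{equation}\label{eq:out}
\PP\big[\log(\mu W_\theta(Y)/Q_\theta(Y))>C'r\big]=O(1/n).
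\end{equation}

\emph{The score.} We choose a channel $\bar W$ and a number $\gamma_0=O(r)$, both independent of $\theta$, such that
\begin{equation}\label{eq:mix}
\PP\big[W_\theta(Y|X)>e^{\gamma_0}\bar W(Y|X)\big]=O(n^{-1/5}).
\end{equation}
In Model F, let $\bar W$ be the average of $(W')^{\otimes n}$ over all DMCs $W'$ whose entries are multiples of $1/(n|\cY|)$. Every DMC $W$ has such a $W'$ with $W'\ge(1-1/n)W$ entrywise. Hence $\gamma_0=C\log n$ suffices, with $C$ depending only on the alphabets.

In Model G, let $\nu'$ range over a grid of step $1/n$ in $[\alpha+N_-,\alpha+N_+]$. Let $\bar W$ be the average of the channels with noise variances $\nu'-p'_i$, clipped to $[N_-,N_+]$. One of these variance vectors is within squared distance $O(r)$ of the true one. The corresponding log-likelihood ratio has mean and variance $O(r)$, so $\gamma_0=Cr$ suffices.

Put $\bar Q=\mu\bar W$, $m(x,y)=\bar W(y|x)/\bar Q(y)$ and $\gamma=\gamma_0+\log2$. For the set $F=\{y:\mu W_\theta(y)>e^\gamma\bar Q(y)\}$, \eqref{eq:mix} gives
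\[
\mu W_\theta(F)\le O(n^{-1/5})+e^{\gamma_0}\bar Q(F)\le O(n^{-1/5})+\tfrac12\mu W_\theta(F).
\]
So the second term of \eqref{eq:code} is $O(n^{-1/5})$. Next,
\[
\log m=\imath_\theta-\log\frac{W_\theta}{\bar W}-\log\frac{\bar Q}{\mu W_\theta}-\log\frac{\mu W_\theta}{Q_\theta}.
\]
The term $\log(\bar Q/\mu W_\theta)$ exceeds $\log n$ with probability at most $1/n$. Proposition \ref{prop:code} and \eqref{eq:kolm}--\eqref{eq:mix} give
\[
P_e(\theta)\le1-\Phi\big(u_\theta(k)-Cr/\sqrt n\big)+O\big(\sqrt{r/n}+n^{-1/5}\big).
\]
Let $k\le k^\circ-Lr$ with $L$ large. By \eqref{eq:u}, the right side without its remainder is at most $\epsilon-c\min\{Lr/\sqrt n,1\}$. The remainder is both $o(1)$ and $O(r/\sqrt n)$. Hence $P_e(\theta)\le\epsilon$ for large $L$ and $n$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:E} and Corollary \ref{cor:gauss}}\label{app:E}

\subsection{Necessity of Condition E}

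Let $\cU$ be second-order universal over a class in Model F or G. Along each sequence of the class, Proposition \ref{prop:bench} gives $k_\cU(\epsilon|\theta)=k^\circ(\epsilon|\theta)+o(\sqrt n)$. This holds uniformly on compact ranges of $\epsilon$, because $k_\cU$ is monotone in $\epsilon$ and the functions $k^\circ/\sqrt n$ are equicontinuous there.

Put $k_\ell=(\ell-1)\sqrt n/R$. If $\theta$ has level $\ell$, then $C_\theta-k_\ell R\in[\sqrt n,2\sqrt n]$. Hence $k_\ell=k^\circ(\epsilon_\theta|\theta)$ for some $\epsilon_\theta$ in an interval $[\epsilon_0,\epsilon_1]\subset(0,1/2)$ that depends only on the model and the source.

Fix $\eta>0$. For each integer $k$ with $|k-k_\ell|\le\eta\sqrt n$, choose a channel of the model that $U_{n,k}$ serves within $\eta\sqrt n$, if there is one. Let $\mathcal A_{n,\ell}$ consist of the input profiles of the chosen channels. It has at most $2\eta\sqrt n+1$ elements.

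Take a sequence of the class, a large $n$, and its prefix $\theta$ of level $\ell$. The integer $k=k_\cU(\epsilon_\theta|\theta)$ lies in the above window, and $U_{n,k}$ serves $\theta$ within $\eta\sqrt n$. By Proposition \ref{prop:two}, $p_\theta$ is within squared distance $L\eta\sqrt n$ of $\mathcal A_{n,\ell}$. As $\eta$ is arbitrary, Condition E holds.

\subsection{Sufficiency of Condition E}

Let $\mathcal A^j_{n,\ell}$ be the sets provided for $\delta=8^{-j}$, where $j\ge1$. Replace each element by the input profile of a model channel, stationary in Model F, that is within squared distance $8^{-j}\sqrt n$ of it. Discard the element if there is no such channel. The squared covering radius becomes at most $4\cdot8^{-j}\sqrt n$. Enumerate the set
\[
\mathcal B^j_{n,\ell}=\bigcup_{|\ell'-\ell|\le j}\mathcal A^j_{n,\ell'},\qquad|\mathcal B^j_{n,\ell}|\le(2j+1)8^{-j}\sqrt n .
\]
Write $k=2^j(2t+1)$ and $\ell(k)=\lfloor kR/\sqrt n\rfloor$. Let $p'$ be the element of $\mathcal B^j_{n,\ell(k)}$ whose index is $t$ modulo the size of that set. Let $U_{n,k}$ be the code of Proposition \ref{prop:ball} for $p'$ and $r=\max\{4\cdot8^{-j}\sqrt n,n^{3/10}\}$. Where this prescription is undefined, use any deterministic code.

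Fix a sequence of the class, an $\epsilon$ and a large $j$, and put $\omega_j=4(2j+1)4^{-j}$. Consider the interval of length $\omega_j\sqrt n$ that ends at $k^\circ(\epsilon|\theta)-Lr$. For large $j$ and $n$, the function $\ell(k)$ takes at most two values on it, and both are within $j$ of the level of $\theta$. On a subinterval of half the length, $\ell(k)$ is constant.

The integers of the form $2^j(2t+1)$ are spaced $2^{j+1}$ apart. Those in the subinterval therefore use every element of $\mathcal B^j_{n,\ell(k)}$, including one within squared distance $r$ of $p_\theta$. Propositions \ref{prop:bench} and \ref{prop:ball} give
\[
\limsup_n\Delta_\cU(\epsilon|\theta)/\sqrt n\le4L\,8^{-j}+\omega_j .
\]
Letting $j\to\infty$ proves universality. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:gauss}}

For $B=1$ there is only one input profile. For $B=2$, the profile is a linear function of $N_1-N_2$ with bounded coefficients. A grid of $O(\delta^{-1/2}n^{1/4})$ values then verifies Condition E.

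For $B\ge3$, draw the $B$ variances uniformly from their cube, and let $n$ be a multiple of $B$. If $p_\theta$ is within squared distance $\delta\sqrt n$ of a given vector, then each of $N_1-N_2$ and $N_1-N_3$ is confined to an interval of length $O(\sqrt\delta\,n^{-1/4})$. With all differences fixed, $C_\theta/n$ decreases in $N_1$ at a rate bounded away from zero. A given level thus confines $N_1$ to an interval of length $O(n^{-1/2})$.

Each pair of a level and a vector therefore accounts for probability $O(\delta/n)$. There are $O(\delta n)$ such pairs, so the probability of being covered is $O(\delta^2)$. By Fatou's lemma, for small $\delta$ some sequence is not eventually covered. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

\emph{Part 1.} Enumerate a grid of input distributions with mesh $n^{-1/(q+1)}$. It has $O(r_n)$ points, and every $P_W$ has a grid point $P'$ with $n\|P_W-P'\|^2=O(r_n)$. Let $U_{n,k}$ be the code of Proposition \ref{prop:ball} for the grid point whose index is $k$ modulo the size of the grid. This code does not depend on $W$.

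Apply Propositions \ref{prop:bench} and \ref{prop:ball} with the compact set $\{W\}$ and $r=Cr_n$. A source length with the required residue lies at most $O(r_n)$ below $k^\circ-Lr$. As $r_n\ge n^{1/3}$, the penalty is $O(r_n)$.

\emph{Part 2.} We first construct channels with prescribed capacity and optimal input. Identify $\cX$ with a subset of $\cY$, and use only these output letters. For $e\in(0,1)^q$, put
\[
W_e(y|x)=(1-e_x)\one\{y=x\}+e_x/q,\qquad F_x(e,P)=D\big(W_e(\cdot|x)\,\|\,PW_e\big).
\]
Take $P$ uniform and all $e_x$ equal to $e_0$. At this point, the Jacobian of $F$ with respect to $e$ is
\[
-\Big(1-\frac1q\Big)\log\frac{1-e_0+e_0/q}{e_0/q}
\]
times the identity, plus a matrix that stays bounded as $e_0\to0$. It is thus invertible for small $e_0$.

By the implicit function theorem, the equations $F_x(e,P)=t$, $x\in\cX$, have a smooth solution $e(t,P)$ on a closed $q$-dimensional box of pairs $(t,P)$. By the optimality conditions for capacity, $W_{e(t,P)}$ has capacity $t$ and optimal input $P$. For a small box, these channels form a compact set of regular DMCs.

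Draw $(t,P)$ uniformly from the box. We have $Rk^\circ/n=t+n^{-1/2}f(t,P)$ for a fixed smooth function $f$. Hence $(k^\circ/n,P)$ has a density that is bounded uniformly in large $n$.

Fix $\eta>0$. If the penalty on a channel is at most $\eta r_n$ and $n$ is large, then some code $U_{n,k}$ with $|k-k^\circ|\le2\eta r_n$ serves it within $2\eta r_n$. For a given $k$, this confines $k^\circ/n$ to an interval of length $4\eta r_n/n$. By Proposition \ref{prop:two}, it also confines $P$ to a ball of radius $O(\sqrt{\eta r_n/n})$. There are $O(n)$ relevant values of $k$. So these channels lie in a set of probability
\[
O\Big(n\cdot\frac{\eta r_n}{n}\Big(\frac{\eta r_n}{n}\Big)^{(q-1)/2}\Big)=O\big(\eta^{(q+1)/2}\big).
\]
By Fatou's lemma, for small $\eta$ some channel has penalty above $\eta r_n$ for infinitely many $n$. \hfill$\blacksquare$

\section{Proofs of Proposition \ref{prop:kernel} and Theorem \ref{thm:D}}\label{app:D}

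\subsection{Proof of Proposition \ref{prop:kernel}}

The channel maps $x$ to $x\cdot Z$, where $Z\sim W_\theta(\cdot|0)$ is independent of the input and the action is coordinatewise. The law $Q_\theta$ is invariant under the action. Note that
\[
\imath_\theta(X;Y)-\Lambda_K=\log\big(|\cX|^nK(X|Y)\big).
\]

\emph{Part 1.} Let $f$ and $g$ be the possibly random encoder and decoder of $U_{n,k}$. Define
\[
m_k(z)=\E\big[e^{J_k}\one\{\mathrm d_k(S^k,g(f(S^k)\cdot z))\le d\}\big].
\]
This function does not depend on the channel. Given $Z=z$, Markov's inequality shows that success together with $e^{J_k}>n\,m_k(z)$ has probability at most $1/n$.

If $X'$ is an independent uniform block, then $f(S^k)-X'$ is independent of the source and of the common randomness. By \eqref{S1}, $\E\,m_k((-X')\cdot y)\le1$ for every $y$. There is therefore a probability kernel $K$ with
\[
|\cX|^nK(x|y)\ge n^{-3/2}\sum_{k\le n^{3/2}}m_k((-x)\cdot y).
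\]
With $X$ uniform and $Y=X\cdot Z$, we have $m_k(Z)\le n^{3/2}|\cX|^nK(X|Y)$. Part 1 follows.

\emph{Part 2.} Let $\bar K(x|y)$ be the average of $K(x'+x|x'\cdot y)$ over $x'\in\cX^n$. Then $\bar K(X|Y)=\E[K(X|Y)\,|\,Z]$. Hence $K(X|Y)\le n\bar K(X|Y)$ with probability at least $1-1/n$.

Put $m=|\cX|^n\bar K$. By invariance, $\sum_ym(x,y)Q_\theta(y)$ does not depend on $x$. Averaging over $x$ shows that it equals one. Apply Proposition \ref{prop:code} with $\mu$ uniform, $\gamma=0$ and $\bar Q=Q_\theta$. \hfill$\blacksquare$

\subsection{Universality and Vanishing Loss}

We show that each statement of Theorem \ref{thm:D} is equivalent to the following one:
\begin{equation}\label{eq:K}
\text{there are kernels $K_n$ such that $\Lambda_{K_n}/\sqrt n\to0$ in probability, for every $\mathbf P\in\mathscr C$.}
\end{equation}
Since $\E e^{-\Lambda_K}\le1$, we always have $\PP[\Lambda_K<-\log n]\le1/n$. Only the upper tail matters.

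If \eqref{eq:K} holds, then Part 2 of Proposition \ref{prop:kernel}, the central limit theorem and Proposition \ref{prop:bench} give a deterministic universal family.

Conversely, let $\cU$ be universal, and take $K_n$ from Part 1. Fix a sequence of the class. Put $k_0=\lfloor C_\theta/R\rfloor$ and
\[
\xi_n=\frac{\imath_\theta(X;Y)-J_{k_0}}{\sigma_\theta},\qquad\xi_n'=\xi_n-\frac{\max\{\Lambda_{K_n},0\}}{\sigma_\theta}.
\]
Then $\xi_n$ is asymptotically standard normal. For real $t$, let $k=k_\cU(\Phi(t)|\theta)$. Universality gives $kR=C_\theta+t\sigma_\theta+o(\sqrt n)$, so $(J_k-J_{k_0})/\sigma_\theta\to t$ in probability. Part 1 now implies
\[
\liminf_n\PP[\xi_n'\ge t-\eta]\ge1-\Phi(t)\qquad\text{for all }t\in\mathbb R,\ \eta>0 .
\]
As $\xi'_n\le\xi_n$, the variable $\xi'_n$ is also asymptotically standard normal. The nonnegative variable $\arctan\xi_n-\arctan\xi_n'$ therefore has mean tending to zero. By tightness, $\xi_n-\xi_n'\to0$ in probability. This proves \eqref{eq:K}.

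\subsection{Vanishing Loss and Condition D}

Assume Condition D. Let $K^j_n(\cdot|y)$ be the uniform mixture over the list for $\delta=1/j$, and put $K_n=\sum_{j\ge1}2^{-j}K^j_n$. With probability tending to one, the $j$th list contains some $\psi$ with $D(\phi_\theta(\cdot|Y)\|\psi)\le\sqrt n/j$. In that case
\[
\Lambda_{K_n}\le j+\frac{\sqrt n}{j}+\log\frac{\phi_\theta(X|Y)}{\psi(X)} .
\]
Given $Y$, the positive part of the last term has mean at most $\sqrt n/j+1$. Markov's inequality, followed by $j\to\infty$, gives \eqref{eq:K}.

For the converse, we must extract product distributions from an arbitrary kernel.

\begin{lemma}\label{lem:list}
Fix $\eta>0$, put $r=\eta\sqrt n$, and let $n$ be large. For every distribution $K$ on $\cX^n$ there is a list of at most $e^{2r}$ product distributions with the following property. If a product distribution $\phi$ satisfies
\begin{equation}\label{eq:good}
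\phi\{x:\phi(x)\le e^rK(x)/4\}\ge1/2,
\end{equation}
then $D(\phi\|\psi)\le13r$ for some $\psi$ in the list.
\end{lemma}

\begin{IEEEproof}
For $x\in\cX^n$, smooth the sequential predictions of $K$ by setting
\[
\psi_i^x=\Big(1-\frac1n\Big)K(\cdot|x_1,\dots,x_{i-1})+\frac1{n|\cX|},\qquad\psi^x=\bigotimes_i\psi_i^x .
\]
Then $K'(x)=\prod_i\psi_i^x(x_i)$ is a distribution, and $K'\ge K/4$. Put $\lambda=1/\log(n|\cX|)\le1/2$.

Let $\phi_i$ and $\psi_i\ge1/(n|\cX|)$ be distributions on $\cX$, and put $u=\log(\phi_i/\psi_i)\le1/\lambda$. We claim that
\begin{equation}\label{eq:step}
\E_{\phi_i}e^{-\lambda u}\le1-\frac\lambda6D(\phi_i\|\psi_i).
\end{equation}
Define $f(u)=1-e^{-\lambda u}-\lambda(1-e^{-u})$ and $g(u)=u+e^{-u}-1$. Both vanish at zero. For nonzero $u\le1/\lambda$, concavity of $1-e^{-t}$ gives
\[
\frac{f'(u)}{\lambda g'(u)}=\frac{e^{(1-\lambda)u}-1}{e^u-1}\ge(1-\lambda)e^{-\lambda\max\{u,0\}}\ge\frac16 .
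\]
Since $g'(u)$ has the sign of $u$, we get $f\ge\lambda g/6$. Put $t=1-\E_{\phi_i}e^{-u}\ge0$. Then $1-\E_{\phi_i}e^{-\lambda u}=\E_{\phi_i}f+\lambda t$ and $D(\phi_i\|\psi_i)=\E_{\phi_i}g+t$. This proves \eqref{eq:step}.

Let $L(x)=\log(\phi(x)/K'(x))$ and $H(x)=D(\phi\|\psi^x)$. The distribution $\psi_i^x$ depends only on the first $i-1$ letters of $x$. Applying \eqref{eq:step} successively therefore gives
\[
\E_\phi\exp\big(\lambda H(X)/6-\lambda L(X)\big)\le1 .
\]
Hence $\phi\{L\le r,\,H>12r\}\le e^{-\lambda r}\le1/4$. Under \eqref{eq:good}, the set $\{L\le r,\,H\le12r\}$ has $\phi$-probability at least $1/4$. Its $K'$-probability is then at least $e^{-r}/4$.

Draw $\lfloor e^{2r}\rfloor$ independent blocks $x$ from $K'$, and list the distributions $\psi^x$. For a fixed $\phi$ satisfying \eqref{eq:good}, the probability that no entry has $D(\phi\|\psi^x)\le12r$ is at most $\exp(-e^r/8)$.

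Among the distributions satisfying \eqref{eq:good}, choose a net of size $e^{O(n\log n)}$ that approximates every marginal probability to within $n^{-2}$. By the union bound, one list works for the whole net. Passing to a net point changes $D(\phi\|\psi^x)$ by $O(n^{-1}\log n)$, which is at most $r$.
\end{IEEEproof}

Now assume \eqref{eq:K}. For each $y$, apply Lemma \ref{lem:list} to $K_n(\cdot|y)$ with $\eta=\delta/13$. The probability that $\phi_\theta(\cdot|Y)$ violates \eqref{eq:good} is at most $2\PP[\Lambda_{K_n}>r-\log4]$, which tends to zero. So Condition D holds, and Theorem \ref{thm:D} is proved. \hfill$\blacksquare$

\section{Proofs of Corollaries \ref{cor:erasure} and \ref{cor:bsc}}\label{app:cors}

\subsection{Proof of Corollary \ref{cor:erasure}}

If $\mathcal W$ is erasure-like, the common posterior gives a list of size one.

Otherwise, some $W,W'\in\mathcal W$ have different posteriors at a letter $y_0$ that both can produce. Place a fixed sequence of $\mathscr C$ at the odd times, and choose $W$ or $W'$ by independent fair coins at the even times. Every resulting sequence belongs to $\mathscr C$.

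With probability tending to one, the letter $y_0$ is received at $cn$ or more even times. Given $Y$, the coins at those times are independent, and both outcomes have probability bounded away from zero. For a fixed product distribution $\psi$, at each such time at least one outcome contributes a fixed positive amount to $D(\phi_\theta(\cdot|Y)\|\psi)$. This divergence is thus at most $\delta\sqrt n$ with conditional probability at most $e^{-c'n}$.

By the union bound, any lists of size $e^{\delta\sqrt n}$ succeed with average probability tending to zero. By dominated convergence, Condition D would make this probability tend to one. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:bsc}}

\emph{Part 1.} The output is uniform for every channel. The posterior flips the bits of $y$ independently with probabilities $\beta_i$. Given sets $\mathcal N_n$, clip their entries to $[\beta_-,\beta_+]$. On that interval, binary divergence is at most a constant times squared distance, so Condition D holds.

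Conversely, take the lists of Condition D. Consider the vectors $(\beta_1,\dots,\beta_n)$ for which they succeed with probability at least $1/2$. Choose a maximal subset with pairwise squared distances above $2\delta\sqrt n$. By Pinsker's inequality, a list entry can succeed for at most one vector of the subset. As the law of $Y$ is the same for all of them, the subset has at most $2e^{\delta\sqrt n}$ elements. It eventually covers each sequence of the class at squared radius $2\delta\sqrt n$, and $\delta$ is arbitrary.

\emph{Part 2.} Let $\tau>3/4$. We may assume that $\tau<1$, so the total variation up to time $n$ is $O(n^{1-\tau})$. Track $\beta_i$ on a grid of step $h=n^{-1/4}/\log n$, moving to the nearest grid point only when the error exceeds $2h$. There are $O(n^{5/4-\tau}\log n)$ moves, each described by $O(\log n)$ nats. This gives $e^{o(\sqrt n)}$ vectors, with squared error at most $4nh^2=o(\sqrt n)$.

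Let $\tau\le3/4$. For each $n=4^j$, cut $(n/2,n]$ into $\sqrt n/2$ intervals of length $\sqrt n$. Start from the constant sequence $(\beta_-+\beta_+)/2$. On each interval add a tent of slope $cn^{-3/4}$, with an independent random sign. For small $c$, every realization lies in the class. Each tent has squared norm bounded below by a positive constant.

For small $\delta$, a fixed vector is therefore within squared distance $\delta\sqrt n$ of the prefix with probability at most $e^{-c'\sqrt n}$, where $c'$ does not depend on $\delta$. Take $\delta<c'$. The union bound and Fatou's lemma show that the condition of Part 1 fails. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\subsection{A Least Favorable Prior}

Choose $\eta_n\to0$ slowly, so that $\Theta_n$ has a net $\mathcal N_n\subset\Theta_n$ of size $e^{o(n)}$ and squared radius $\eta_nn$. Let $\pi_0$ be uniform on the net. Write $D_\theta(K)=\E_\theta\Lambda_K$. For a prior $\pi$,
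\[
F(\pi):=I(\theta;X|Y)=\min_K\int D_\theta(K)\,d\pi,
\]
and the minimizer is the posterior of $X$ under the mixture channel. Averaging the posteriors of the net points shows that $\Gamma_n=o(n)$.

Choose $\pi^*$ to maximize $F((\pi+\pi_0)/2)$. Put $\bar\pi=(\pi^*+\pi_0)/2$, and let $K^*$ be the posterior under $\bar\pi$. The conditional entropy $H(X|Y)$ is differentiable at the positive joint law induced by $\bar\pi$, with gradient $-\log K^*$. The first-order condition for $\pi^*$ thus gives a number $\Gamma'$ such that
\begin{equation}\label{eq:kkt}
D_\theta(K^*)\le\Gamma'\quad\text{for all }\theta\in\Theta_n,\qquad\text{with equality $\pi^*$-almost everywhere.}
\end{equation}
It follows that $\Gamma_n\le\Gamma'$. The difference $\Gamma'-F(\pi^*)$ is the conditional divergence between the posteriors under $\pi^*$ and $\bar\pi$. It is at most the divergence between the joint laws, which is at most $\log2$ because $\pi^*\le2\bar\pi$. Hence $\Gamma'=\Gamma_n+O(1)$.

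\subsection{Concentration of the Loss}

We claim that
\begin{equation}\label{eq:conc}
\sup_{\theta\in\Theta_n}\operatorname{Var}_\theta(\Lambda_{K^*})=o(n).
\end{equation}
Let $\xi$ denote either $(X,Y)$ or $Y$, and let $P_\theta$ be its product law. The loss is the difference of the two corresponding variables
\[
G(\xi)=\log\frac{P_\theta(\xi)}{\int P_{\theta'}(\xi)\,d\bar\pi(\theta')} .
\]
It suffices to bound the variance of each. Let $a_\theta$ be the vector of one-letter marginals of $P_\theta$. Its entries are bounded away from zero, and it is a Lipschitz function of $\theta$.

Changing $\xi_i$ to $\xi_i'$ multiplies $e^{-G}$ by the posterior mean of
\[
\frac{a_{\theta',i}(\xi_i')\,a_{\theta,i}(\xi_i)}{a_{\theta,i}(\xi_i')\,a_{\theta',i}(\xi_i)} .
\]
This ratio is bounded away from zero and infinity, and it equals $1+O(\|a_{\theta',i}-a_{\theta,i}\|)$. The Efron--Stein and Jensen inequalities give
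\begin{equation}\label{eq:es}
\operatorname{Var}_\theta G\le C\,\E_\theta\int\|a_{\theta'}-a_\theta\|^2\,d\bar\pi(\theta'|\xi).
\end{equation}

Fix $\eta>0$, and let $B$ be the set of $\theta'$ with $\|a_{\theta'}-a_\theta\|^2>\eta n$. Let $T(\xi)$ be the vector of letter indicators. For each net point $\theta''$ such that $h=a_{\theta''}-a_\theta$ has $\|h\|^2\ge\eta n/2$, consider the event
\[
\langle h,T(\xi)-a_\theta\rangle\ge\|h\|^2/2 .
\]
Let $A$ be the union of these events. Hoeffding's inequality gives $P_\theta(A)\le e^{-c\eta n+o(n)}$. Applied to the net point nearest to $\theta'$, it also gives $P_{\theta'}(A^c)\le e^{-c\eta n}$ for every $\theta'\in B$. Thus
\[
\E_\theta\Big[\one_{A^c}\int_B\frac{P_{\theta'}(\xi)}{P_\theta(\xi)}\,d\bar\pi(\theta')\Big]\le e^{-c\eta n}.
\]
The net point nearest to $\theta$ has prior mass $e^{-o(n)}$, and the divergence from $P_\theta$ to its law is $o(n)$. Hence $\int(P_{\theta'}/P_\theta)\,d\bar\pi\ge e^{-c\eta n/2}$ with probability tending to one. It follows that $\E_\theta\bar\pi(B|\xi)\to0$, uniformly in $\theta$. The right side of \eqref{eq:es} is then at most $C\eta n+o(n)$. This proves \eqref{eq:conc}.

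\subsection{Conclusion of the Proof}

Since $\Gamma'=o(n)$, we have $V_\theta+kV_d=\sigma_\theta^2+o(n)$ whenever $k=k^\circ-\Gamma'/R+O(\sqrt n)$. Apply Part 2 of Proposition \ref{prop:kernel} to $K^*$. By \eqref{eq:kkt}, \eqref{eq:conc} and the Berry--Esseen theorem, the resulting deterministic family satisfies
\[
k_\cU(\epsilon|\theta)\ge k^\circ(\epsilon|\theta)-\Gamma'/R-o(\sqrt n)
\]
for each $\epsilon$, uniformly on $\Theta_n$.

Conversely, take any family, and let $K$ be its kernel from Part 1 of that proposition. Under the prior $\bar\pi$, the ratio $K(X|Y)/K^*(X|Y)$ has mean one. Under $\pi^*$, it therefore exceeds $n$ with probability at most $2/n$. So there is a channel $\theta$ with $D_\theta(K^*)=\Gamma'$ for which the same probability bound holds.

By \eqref{eq:conc}, this channel has $\Lambda_K\ge\Gamma'-o(\sqrt n)$ with probability $1-o(1)$. Both remainders are independent of the family. Part 1 of Proposition \ref{prop:kernel} and the Berry--Esseen theorem give
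\[
k_\cU(\epsilon|\theta)\le k^\circ(\epsilon|\theta)-\Gamma'/R+o(\sqrt n),
\]
since values $k>n^{3/2}$ are excluded by Proposition \ref{prop:bench}. Comparing the two bounds with Proposition \ref{prop:bench} completes the proof. \hfill$\blacksquare$

\end{document}
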